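# Density of convex intersections for vanishing obstacles: sharp regularity thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded Lipschitz domain, and let $\alpha\in C(\bar\Omega)$ be non-negative, with an arbitrary zero set. We determine how many derivatives $\alpha$ needs for the test functions with $|\nabla w|\le\alpha$ to be dense among all $H^1_0$-functions with this bound. The answer is $N-1$: the class $W^{N-1,1}$ suffices, and no Hölder class $C^s$ with $s<N-1$ does. The same threshold governs Mosco stability under uniform perturbations of $\alpha$, the convergence of piecewise affine finite elements with $\alpha$ evaluated at barycentres, and the solvability of strongly monotone quasi-variational inequalities with completely continuous obstacle maps. The proof rests on a Morse–Sard theorem in which only a majorant of the gradient is regular. We also solve the density problem for bounds on the exterior derivative in every degree, with homogeneous boundary conditions. The threshold is $0$ for the divergence and $1$ in degree $N-1$, which includes the three-dimensional curl. In degrees $2,\dots,N-2$, density can fail even for $\alpha\in C^\infty$.

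## 1. Introduction

Regularization and discretization replace a closed convex subset $K$ of a function space $X$ by sets of more regular functions. Hintermüller, Rautenberg and Rösel [1] showed that the consistency of a large class of such methods is decided by the property
$$\overline{K\cap Y}^{\,X}=K,\tag{1.1}$$
where $Y$ is a dense subspace. For sets defined by a pointwise upper bound $\alpha$, they asked for a finer description of the bounds that satisfy (1.1).

If $\alpha$ is uniformly continuous and bounded away from zero, then (1.1) holds for constraints on function values, gradients and divergences [1,2]. One mollifies and restores feasibility by scaling. Positivity plays the same role in the finite-element results of [1,3] and in the standard existence theorem for quasi-variational inequalities [4], [5, Theorem 6]. However, bounds do vanish in applications. The critical current of a superconductor, for instance, is zero above the critical temperature.

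Less is known in that case. The mollifiers of [6] give density results for vanishing bounds, but they leave a function unchanged on the zero set and smooth it only elsewhere. For scalar gradient constraints on $C^2$ domains, stability under uniform convergence of arbitrary continuous non-negative bounds is stated in [5, Theorem 4], with reference to [7]. We show that this statement needs an additional hypothesis (remark 4.3), and we supply one of optimal order.

Our main result, theorem 2.1, covers the constraint $|dw|\le\alpha$ for continuous $\alpha\ge0$ and homogeneous boundary conditions:

| degree of $dw$ | example | (1.1) holds for all $\alpha$ in | (1.1) fails for some $\alpha$ in |
|---|---|---|---|
| $1$ | gradient | $W^{N-1,1}$ | $C^s$, for each $s<N-1$ |
| $2,\dots,N-2$ | | | $C^\infty$ |
| $N-1$ | curl in $\mathbb R^3$ | $W^{1,1}$ | $C^s$, for each $s<1$ |
| $N$ | divergence | $C^0$ | |

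In three dimensions, a Lipschitz bound is therefore always admissible for the curl, whereas a $C^1$ bound need not be admissible for the gradient.

In §2 we state the theorem and relate density to stability. The positive results are proved in §3. Their main ingredient extends the Morse–Sard theorem [8] to Lipschitz functions whose gradient is dominated by a continuous $W^{N-1,1}$-function. The counterexamples follow in §4. Those for Hölder bounds use Whitney's critical arcs [9], while the $C^\infty$ example requires a different mechanism. Finite elements are treated in §5. In §6 we consider quasi-variational inequalities and the weighted total variation.

## 2. Motivation

### (a) Constraints on derivatives

Throughout, $\Omega\subset\mathbb R^N$, $N\ge2$, is a bounded Lipschitz domain and $c$ is a generic constant. An *obstacle* is a non-negative function $\alpha\in C(\bar\Omega)$, and we put $U:=\{x\in\Omega:\alpha(x)>0\}$.

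For $1\le k\le N$, let $Y_k:=C_c^\infty(\Omega;\Lambda^{k-1})$ be the space of test forms of degree $k-1$. Let $X_k$ be its closure in the norm $(\|w\|_{L^2}^2+\|dw\|_{L^2}^2)^{1/2}$. Thus $X_1=H^1_0(\Omega)$, $X_N=H_0(\operatorname{div};\Omega)$ and, if $N=3$, $X_2=H_0(\operatorname{curl};\Omega)$. Elements of these spaces are extended by zero. Given any norm $|\cdot|$ on $\Lambda^k$, set
$$K_k(\alpha):=\{w\in X_k:|dw|\le\alpha\text{ a.e. in }\Omega\}.$$
For $k=1$ we also admit $\mathbb R^m$-valued $w$, with any norm on $\mathbb R^{m\times N}$.

Sets $K_n$ *Mosco converge* to $K$ if weak limits of elements of $K_n$ along subsequences lie in $K$, and every element of $K$ is a strong limit of elements of $K_n$ [10]. We study two properties of an obstacle.

- **(D)** $K_k(\alpha)\cap Y_k$ is dense in $K_k(\alpha)$.
- **(S)** $K_k(\alpha_n)$ Mosco converges to $K_k(\alpha)$ whenever obstacles $\alpha_n$ converge uniformly to $\alpha$.

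**Theorem 2.1 (Sharp thresholds).** *Put $\sigma_1=N-1$, $\sigma_{N-1}=1$ and $\sigma_N=0$.*

*(i) If $k\in\{1,N-1,N\}$, every obstacle in $W^{\sigma_k,1}(\Omega)$ satisfies (D) and (S).*

*(ii) If $k\in\{1,N-1\}$ and $0\le s<\sigma_k$, both properties fail for some obstacle in $C^s(\bar\Omega)$.*

*(iii) If $2\le k\le N-2$, both properties fail for some obstacle in $C_c^\infty(\Omega)$.*

We prove (i) under the following weaker assumption, with $\sigma=\sigma_k$. Here $|\cdot|_2$ is the Euclidean norm.

- **(H$_\sigma$)** There is a vector-valued $a\in C(\bar\Omega)\cap W^{\sigma,1}(\Omega)$ such that $\alpha\le|a|_2$ and $a=0$ on $\Sigma:=\{\alpha=0\}\cap\overline{\{\alpha>0\}}$.

This includes the obstacles $|a|_2$ and, for scalar $a$, the positive part $a^+$.

### (b) Density and stability

Define
$$K_k^c(\alpha):=\{\varphi\in K_k(\alpha)\cap Y_k:\operatorname{supp}d\varphi\subset U\}.$$

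We use the commuting mollification of [11]. There is a smooth compactly supported field $V$, transversal to $\partial\Omega$, such that $\Phi_t=\mathrm{id}+tV$ satisfies $\Phi_t^{-1}(\bar\Omega)\subset\Omega$ for small $t>0$. With a standard mollifier $\rho_\delta$ and sufficiently small $\delta(t)\le t$, let
$$M_t\omega:=\rho_{\delta(t)}*\Phi_t^*\omega .$$
This operator maps $L^2$-forms supported in $\bar\Omega$ to test forms. It commutes with $d$ and tends strongly to the identity in $L^2$. Moreover, for fixed $\delta>0$ and small $t$,
$$|\omega|\le(\alpha-\delta)^+\quad\Longrightarrow\quad|M_t\omega|\le\alpha\ \text{ and }\ \operatorname{supp}M_t\omega\subset U.\tag{2.1}$$
Indeed, by uniform continuity, $M_t\omega$ is supported in $\{\alpha\ge\delta/2\}$ and bounded by $(\alpha-\delta)^++\delta/2$.

**Proposition 2.2.** *Property (S) holds if and only if $K_k^c(\alpha)$ is dense in $K_k(\alpha)$. In particular, (S) implies (D).*

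*Proof.* By (2.1), $K_k((\alpha-1/n)^+)$ lies in the closure of $K_k^c(\alpha)$. Hence (S) implies density.

Conversely, let $\alpha_n\to\alpha$ uniformly. Weak limits of elements of $K_k(\alpha_n)$ belong to $K_k(\alpha+\delta)$ for every $\delta>0$, and thus to $K_k(\alpha)$. If $\varphi\in K_k^c(\alpha)$ and $0<\tau<1$, then $\tau\varphi\in K_k(\alpha_n)$ for large $n$, because $\alpha$ is bounded away from zero on $\operatorname{supp}d\varphi$. A diagonal argument gives recovery sequences. ∎

For $k\ge2$ it suffices to approximate $dw$. Put
$$\mathcal Z_k(\alpha):=\{\omega\in C_c^\infty(U;\Lambda^k):d\omega=0,\ |\omega|\le\alpha\}.$$

**Lemma 2.3.** *Let $k\ge2$. If $dw$ lies in the $L^2$-closure of $\mathcal Z_k(\alpha)$ for every $w\in K_k(\alpha)$, then $K_k^c(\alpha)$ is dense in $K_k(\alpha)$.*

The proof is given in appendix A. The lemma settles theorem 2.1(i) for $k=N$. Every $N$-form is closed, so one may truncate $dw$ at the level $(\alpha-\delta)^+$ and apply (2.1).

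## 3. Density results for Sobolev obstacles

### (a) A Morse–Sard theorem for dominated gradients

In this subsection all norms are Euclidean, and $\mathcal L^1$ is the outer Lebesgue measure on $\mathbb R$.

**Theorem 3.1.** *Let $O\subset\mathbb R^N$ be open, and let $a\in C(O)\cap W^{N-1,1}_{\rm loc}(O)$ be vector-valued. If $u:O\to\mathbb R$ is locally Lipschitz and $|\nabla u|\le|a|$ a.e., then $\mathcal L^1(u(\{a=0\}))=0$.*

The case $a=\nabla u$ is the Morse–Sard theorem for $C^1\cap W^{N,1}$, which is contained in the work of Bourgain, Korobkov and Kristensen [12]. We borrow their use of Hausdorff content and polynomial approximation on cubes. Their argument approximates $u$ itself to high order by a polynomial. This is not possible here, since $u$ need not have second derivatives.

We need two known facts. Let $\mathcal H^1_\infty(E)$ be the infimum of $\sum r_i$ over all countable covers of $E$ by balls of radii $r_i$. Adams' inequality [13] states that
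$$\int_0^\infty\mathcal H^1_\infty(\{|f|>t\})\,dt\le c\,\|\nabla^{N-1}f\|_{L^1}\tag{3.1}$$
for $f\in C_c^\infty(\mathbb R^N)$. It extends to vector-valued $f\in C_c\cap W^{N-1,1}$, since mollifications of such $f$ converge uniformly.

Next, let $Q$ be a closed cube, $B$ a closed ball of radius $r$, and $P$ a polynomial map of degree at most $N-2$. Then $Q\cap B\cap\{|P|\le t\}$ has at most $c$ connected components. Any two points of one component can be joined within it by a curve of length at most $cr$. The constant depends only on $N$ [14, ch. 4].

*Proof of theorem 3.1.* Put $F=\{a=0\}$. We claim that every closed cube $Q$ with $3Q\subset O$ satisfies
$$\mathcal L^1(u(F\cap Q))\le c\int_{3Q}|\nabla^{N-1}a|\,dx.\tag{3.2}$$
The hypothesis and the claim are invariant under the change to $u(rx)$ and $r\,a(rx)$, so we may assume that $Q$ has side one.

Let $\chi$ be a cut-off function supported in the interior of $3Q$ and equal to one on $Q$. By Poincaré's inequality, there is a polynomial $P$ of degree at most $N-2$ such that $f:=\chi(a-P)$ satisfies
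$$\|\nabla^{N-1}f\|_{L^1}\le c\int_{3Q}|\nabla^{N-1}a|\,dx.$$
Fix $\tau>0$, let $t_j=2^j\tau$, and define
$$E_0=Q\cap\{|P|\le t_0\},\qquad E_j=Q\cap\{|P|\le t_j\}\cap\{|f|>t_{j-1}\}\quad(j\ge1).$$
These sets cover $F\cap Q$, where $|P|=|f|$. They are empty for large $j$, since $f$ is bounded. Therefore
$$u(F\cap Q)\subset\bigcup_{j\ge0}\big(u(E_j)\setminus u(E_{j+1})\big).\tag{3.3}$$

Let $B$ be a closed ball of radius $r$, and let $S$ be a component of $Q\cap B\cap\{|P|\le t_j\}$. Join a minimum point and a maximum point of $u|_S$ by a curve $\gamma$ in $S$ of length at most $cr$, parametrized by arc length. Then $u(S)=u(\gamma)$. Since $a$ is continuous, $|(u\circ\gamma)'|\le|a|\circ\gamma$ almost everywhere.

At a point of $\gamma$ outside $E_{j+1}$ we have $|f|\le t_j$, and hence $|a|\le2t_j$. The values of $u$ at such points thus form a set of measure at most $ct_jr$. Summing over the components gives
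$$\mathcal L^1\big(u(E_j\cap B)\setminus u(E_{j+1})\big)\le c\,t_j\,r.$$
Cover $E_0$ by one ball. For $j\ge1$, use arbitrary covers of $\{|f|>t_{j-1}\}$. Then (3.3) yields
$$\mathcal L^1(u(F\cap Q))\le c\tau+c\sum_{j\ge1}t_j\,\mathcal H^1_\infty(\{|f|>t_{j-1}\})\le c\tau+c\int_0^\infty\mathcal H^1_\infty(\{|f|>t\})\,dt .$$
Applying (3.1) and letting $\tau\to0$ proves (3.2).

Now let $F'\subset F$ be compact. Sum (3.2) over the cubes of a grid that meet $F'$, and let the grid size tend to zero. By bounded overlap,
$$\mathcal L^1(u(F'))\le c\int_{F'}|\nabla^{N-1}a|\,dx.$$
The gradient of a Sobolev function vanishes a.e. on its zero set. By iteration, $\nabla^{N-1}a=0$ a.e. on $F$. As $F$ is a countable union of compact sets, the theorem follows. ∎

### (b) Gradient constraints

**Theorem 3.2.** *If (H$_{N-1}$) holds, then $K_1^c(\alpha)$ is dense in $K_1(\alpha)$.*

Step 1 below is a standard use of Sard's property; compare [15] for planar solenoidal fields. The averaging in Step 3 is familiar from the theory of little Lipschitz spaces [16]. It is needed because the matrix norm is arbitrary.

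*Proof.* Let $w\in K_1(\alpha)$ and $F=\mathbb R^N\setminus U$. The function $w$ is Lipschitz on $\mathbb R^N$.

*Step 1: Removal of the critical values.* Each component $w_i$ takes countably many values on the interior of $F$ and vanishes on $\partial\Omega$. Since $\partial F\subset\partial\Omega\cup\Sigma$, theorem 3.1 shows that the compact set $w_i(F)$ is null. Define
$$g_{n,i}(y)=\int_0^y\mathbf 1_{\{\operatorname{dist}(\cdot,\,w_i(F))>1/n\}}\,dy',\qquad v_n=(g_{n,i}\circ w_i)_{i=1}^m .$$
Then $v_n\to w$ uniformly, and $|\nabla v_n|\le L\alpha$ with a constant $L\ge1$ depending only on the norm. Moreover, $v_n$ has compact support in $\Omega$, and $\nabla v_n$ has compact support in $U$.

*Step 2: Smoothing.* Fix $\varepsilon\in(0,1)$. Take a smooth partition of unity $(\chi_i)_{i\ge1}$ on $U$, subordinate to a locally finite cover by open sets $O_i\Subset U$. Functions $v$ with $|\nabla v|\le L\alpha$ share a local Lipschitz constant. We can therefore choose $\delta_i>0$ such that, for all such $v$ and all $x\in\operatorname{supp}\chi_i$:

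- $\bar B_{\delta_i}(x)\subset O_i$, and $\alpha\le(1+\varepsilon)\alpha(x)$ on this ball;
- $|\rho_{\delta_i}*v-v|_2(x)\le\varepsilon$;
- $|(\rho_{\delta_i}*v-v)\otimes\nabla\chi_i|(x)\le2^{-i}\varepsilon\,\alpha(x)$.

Put $Rv=v+\sum_i\chi_i(\rho_{\delta_i}*v-v)$. This function is smooth in $U$, where
$$\nabla Rv=\sum_i\chi_i\,\rho_{\delta_i}*\nabla v+\sum_i(\rho_{\delta_i}*v-v)\otimes\nabla\chi_i .$$
Consequently, $|\nabla Rw|\le(1+2\varepsilon)\alpha$ and $|\nabla Rv_n|\le3L\alpha$ in $U$. The uniform convergence of $v_n$ gives $\nabla Rv_n\to\nabla Rw$ locally uniformly in $U$.

Only the finitely many $i$ for which $O_i$ meets $\operatorname{supp}\nabla v_n$ contribute to $Rv_n-v_n$. Hence $Rv_n\in Y_1$, and $S_n:=\operatorname{supp}\nabla Rv_n$ is a compact subset of $U$.

*Step 3: Averaging.* Fix an integer $J\ge3L/\varepsilon$. Choose $n_1<\dots<n_J$ successively so that $\|v_{n_j}-w\|_\infty\le\varepsilon$ and
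$$|\nabla Rv_{n_j}|\le(1+3\varepsilon)\alpha\quad\text{on }S_{n_1}\cup\dots\cup S_{n_{j-1}}.$$
At a given point $x$, the bound $(1+3\varepsilon)\alpha(x)$ can be violated only by the first index $j$ with $x\in S_{n_j}$. Thus
$$\varphi_\varepsilon:=\frac1{(1+4\varepsilon)J}\sum_{j=1}^JRv_{n_j}\in K_1^c(\alpha).$$
As $\varepsilon\to0$, these functions converge to $w$ uniformly, and hence weakly in $X_1$. Since $K_1^c(\alpha)$ is convex, $w$ lies in its norm closure. ∎

### (c) Curl constraints and bounds in $H(\operatorname{div})$

We identify $(N-1)$-forms with vector fields, so that $d$ becomes the divergence. The argument also applies to the set
$$\mathcal P(\alpha):=\{p\in H_0(\operatorname{div};\Omega):|p|\le\alpha\text{ a.e.}\}.$$
Note that $dw\in\mathcal P(\alpha)$ and $\operatorname{div}dw=0$ for $w\in K_{N-1}(\alpha)$.

**Lemma 3.3.** *Assume (H$_1$) and let $p\in\mathcal P(\alpha)$. Then $\operatorname{div}p=0$ a.e. in $\Omega\setminus U$, and*
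$$\int_U(p\cdot\nabla v+v\operatorname{div}p)\,dx=0\tag{3.4}$$
*for every locally Lipschitz $v$ on $U$ such that $\alpha|\nabla v|_2$ and $v\operatorname{div}p$ are integrable.*

*Proof.* Approximating $p$ by the uniformly bounded test fields $M_tp$, we obtain
$$\int_\Omega(p\cdot\nabla\psi+\psi\operatorname{div}p)\,dx=0\qquad\text{for all }\psi\in W^{1,1}(\Omega)\cap L^\infty(\Omega).\tag{3.5}$$
Let $\eta_\delta=\min\{1,(|a|_2/\delta-1)^+\}$ on $\{\alpha>0\}$, and $\eta_\delta=0$ elsewhere. This function vanishes near $\Sigma$. It therefore belongs to $W^{1,1}(\Omega)$, and $\alpha$ is bounded away from zero on its support. As $\delta\to0$, we have $\eta_\delta\to\mathbf 1_U$ in $\Omega$ and
$$\int_\Omega\alpha|\nabla\eta_\delta|_2\,dx\le2\int_{\{\delta<|a|_2<2\delta\}}|\nabla a|_2\,dx\to0 .$$
For bounded $v$, the choice $\psi=\eta_\delta v$ gives (3.4). The general case follows by truncating $v$. Comparing (3.4) and (3.5) for test functions on $\Omega$ proves the first assertion. ∎

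**Theorem 3.4.** *Assume (H$_1$).*

*(i) $\mathcal P(\alpha)\cap C_c^\infty(U)^N$ is dense in $\mathcal P(\alpha)$ in the norm of $H(\operatorname{div};\Omega)$.*

*(ii) Every solenoidal $p\in\mathcal P(\alpha)$ lies in the $L^2$-closure of $\mathcal Z_{N-1}(\alpha)$.*

*Proof.* Let $\ell$ be a continuous linear functional that is at most one on the respective set of test fields. By separation, it suffices to show $\ell(p)\le1$ for the fields $p$ to be approximated. By lemma 3.3, we may write
$$\ell(p)=\int_U(g\cdot p+f\operatorname{div}p)\,dx$$
on $\mathcal P(\alpha)$, with $g,f\in L^2$ and with $f=0$ in case (ii).

Apply the Hahn–Banach and Riesz theorems in $C_c(U)^N$, normed by $\sup_U|p|/\alpha$. They give a vector Radon measure $\mu$ on $U$ with
$$\int_U\alpha\,d|\mu|_*\le1,$$
where $|\cdot|_*$ is the dual norm. It represents $\ell$ on all test fields on $U$ in case (i), and on the solenoidal ones in case (ii). Consequently, $g-\mu=Dv$ for some $v\in BV_{\rm loc}(U)$. In case (i) one has $v=f$. In case (ii), $v$ is given by de Rham's theorem.

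Let $(\chi_i)$ be a partition of unity on $U$ as in §3b. Set $h_i=\chi_ig+v\nabla\chi_i$ and $v_\varepsilon=\sum_i\rho_{\delta_i}*(\chi_iv)$. Since $\sum_ih_i=g$,
$$g-\nabla v_\varepsilon=\sum_i\rho_{\delta_i}*(\chi_i\mu)+\sum_i(h_i-\rho_{\delta_i}*h_i).$$
For sufficiently small radii $\delta_i$, the continuity of $\alpha$ gives
$$\int_U\alpha\,|g-\nabla v_\varepsilon|_*\,dx\le1+\varepsilon .$$
In case (i) we can also arrange $\|v_\varepsilon-f\|_{L^2(U)}\le\varepsilon$. Lemma 3.3 applies to $v_\varepsilon$ in both cases, and so
$$\ell(p)=\int_U(g-\nabla v_\varepsilon)\cdot p\,dx+\int_U(f-v_\varepsilon)\operatorname{div}p\,dx\le1+\varepsilon+\varepsilon\|\operatorname{div}p\|_{L^2}.$$
Let $\varepsilon\to0$. ∎

Theorems 3.2 and 3.4(ii), lemma 2.3 and proposition 2.2 complete the proof of theorem 2.1(i). They also have a consequence for obstacles that are merely continuous.

**Corollary 3.5.** *For $k\in\{1,N-1,N\}$ and every obstacle, (D) and (S) are equivalent.*

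*Proof.* Let $\varphi\in K_k(\alpha)\cap Y_k$. The obstacle $|d\varphi|$ satisfies (H$_\sigma$) for every $\sigma$, with $a=c\,d\varphi$. Hence $\varphi$ lies in the closure of $K_k^c(|d\varphi|)\subset K_k^c(\alpha)$. Now use proposition 2.2. ∎

## 4. Obstacles without the density property

By proposition 2.2, we only need to disprove (D). The examples are built locally and then cut off as follows.

Let $O\subset\Omega$ be open and $L\subset O$ compact. Suppose that a $C^1$-form $w_*$ and a continuous function $\alpha_*\ge0$ satisfy $|dw_*|\le c\,\alpha_*$ locally in $O$. Choose non-negative $\chi,\chi_1\in C_c^\infty(O)$ with $\chi=1$ and $\chi_1=0$ near $L$, and with $\chi_1=1$ on $\operatorname{supp}d\chi$. For large $c_0$,
$$w=\chi w_*,\qquad\alpha=c_0(\chi\alpha_*+\chi_1)\tag{4.1}$$
satisfy $w\in K_k(\alpha)$. The obstacle $\alpha$ is as regular as $\alpha_*$. Near $L$ we have $w=w_*$ and $\alpha=c_0\alpha_*$.

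### (a) Hölder obstacles

**Lemma 4.1.** *Let $E\subset\Omega$ be compact and $0\le s<\theta-1$. Suppose that $u:E\to\mathbb R$ satisfies*
$$|u(x)-u(y)|\le c\,|x-y|_2^\theta.\tag{4.2}$$
*Then there are an obstacle $\alpha\in C^s(\bar\Omega)$ vanishing on $E$ and a function $w\in K_1(\alpha)\cap C_c^1(\Omega)$ with $w=u$ on $E$.*

*Proof.* We use the Whitney partition of unity $(\psi_Q)$ of $\mathbb R^N\setminus E$ and the regularized distance $\varrho$ [17, ch. VI]. The function $\varrho$ is comparable to $\operatorname{dist}(\cdot,E)$, smooth off $E$, and satisfies $|\nabla^j\varrho|\le c_j\varrho^{1-j}$.

Let $x_Q\in E$ be a point nearest to $Q$. Put $w_*=u$ on $E$ and $w_*=\sum_Qu(x_Q)\psi_Q$ elsewhere. By (4.2), $|w_*(x)-u(y)|\le c|x-y|_2^\theta$ for $y\in E$. Since $\sum_Q\nabla\psi_Q=0$, we also have $|\nabla w_*|\le c\varrho^{\theta-1}$. Thus $w_*\in C^1$.

The function $\alpha_*=\varrho^{\theta-1}$ satisfies $|\nabla^j\alpha_*|\le c_j\varrho^{\theta-1-j}$, so it is locally of class $C^s$. Apply (4.1) with $L=E$. ∎

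For $1<\theta<N$, the interval $[0,1]$ with the metric $|t-t'|^{1/\theta}$ has a bi-Lipschitz embedding into $\mathbb R^N$ [18]. We thus obtain an arc $\Gamma\subset\Omega$ whose parameter $u:\Gamma\to[0,1]$ is injective and satisfies (4.2). This is a quantitative form of Whitney's example [9].

**Proposition 4.2.** *Let $k=1$ and $0\le s<N-1$. Then (D) fails for some obstacle in $C^s(\bar\Omega)$.*

*Proof.* Choose $\theta\in(s+1,N)$ and apply lemma 4.1 to $E=\Gamma$. If $m>1$, multiply $w$ by a fixed small vector. The elements of $K_1(\alpha)$ are uniformly Lipschitz, so
$$K_\Gamma:=\{v\in K_1(\alpha):v\text{ is constant on }\Gamma\}$$
is closed in $X_1$. It does not contain $w$.

A smooth feasible function is critical at every point of $\Gamma$. By the Morse–Sard theorem, each of its components maps $\Gamma$ to a connected null set, that is, to a point. Hence $K_1(\alpha)\cap Y_1\subset K_\Gamma$. ∎

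**Remark 4.3 (Instability with smooth data).** Suppose that $w\in K_1(\alpha)\setminus K_\Gamma$. Take $\varphi\in Y_1$ close to $w$ in $H^1_0$, and put $f=-\Delta\varphi$. The solution $u_f$ of
$$\min\ \tfrac12\int_\Omega|\nabla v|_2^2\,dx-\int_\Omega fv\,dx\quad\text{over }v\in K_1(\alpha)\tag{4.3}$$
is the projection of $\varphi$ onto $K_1(\alpha)$. It is close to $w$, so $u_f\notin K_\Gamma$. The obstacles $(\alpha-1/n)^+$ vanish near $\Gamma$. The corresponding solutions therefore lie in $K_\Gamma$ and cannot converge to $u_f$. Thus [5, Theorem 4] does not hold for all continuous non-negative bounds.

**Proposition 4.4.** *Let $0\le s<1$. There is an obstacle $\alpha\in C^s(\bar\Omega)$ such that (D) fails for $k=N-1$ and $\mathcal P(\alpha)\cap C_c^1(\Omega)^N$ is not dense in $\mathcal P(\alpha)$.*

*Proof.* Choose balls $\Omega'\subset\mathbb R^2$ and $\Omega''\subset\mathbb R^{N-2}$ with $\Omega'\times\Omega''\subset\Omega$. The second factor is absent if $N=2$. The planar case of the preceding construction gives an arc $\Gamma\subset\Omega'$, a function $u\in C^1$ that is injective on $\Gamma$, and $\beta\in C^s$ with $|\nabla u|_2\le\beta$ and $\beta|_\Gamma=0$.

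Complete $\Gamma$ to a Jordan curve with interior $D$. By the Schoenflies theorem, there is an open topological disc $W\subset\Omega'$ such that $W\cap\partial D$ is a subarc of $\Gamma$. We can choose it so that this subarc is the common boundary in $W$ of the connected sets $W\cap D$ and $W\setminus\bar D$.

There is $\psi\in C_c^\infty(W)$ with
$$\int_Dd\psi\wedge du\ne0.\tag{4.4}$$
Otherwise the continuous form $\mathbf 1_D\,du$ would be closed in $W$, and so equal to $dv$ for some $v\in C^1(W)$. Then $v$ would be constant on $W\setminus\bar D$, and $v-u$ would be constant on $W\cap D$. This would make $u$ constant on a subarc of $\Gamma$.

Let $\Psi=\psi\kappa$, where $\kappa\in C_c^\infty(\Omega'')$ has integral one. Apply (4.1) to $w_*=u\,dx_3\wedge\dots\wedge dx_N$, $\alpha_*=\beta$ and $L=\operatorname{supp}\Psi$. The functional
$$\ell(p)=\int_{D\times\mathbb R^{N-2}}\operatorname{div}(\Psi p)\,dx$$
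is continuous on $H(\operatorname{div};\Omega)$, and $\ell(dw)\ne0$ by (4.4).

If $p\in C^1$ and $|p|\le\alpha$, then $\Psi p$ vanishes on the boundary of $D\times\mathbb R^{N-2}$. Its restriction to this set, extended by zero, is Lipschitz with compact support. Hence $\ell(p)=0$, which proves both assertions. ∎

This establishes theorem 2.1(ii).

### (b) Smooth obstacles in the intermediate degrees

We first work in $\mathbb R^4$. The zero set of the obstacle will contain a mapping telescope, that is, a chain of circles in which each is homologous to twice the next. The periods of a feasible form over these circles decay exponentially, which allows the obstacle to be smooth. Between the circles we insert necks of radius $\varepsilon$. Up to the amplitude of the obstacle, a neck admits a period of order $\varepsilon^6$, but a smooth feasible form has period $O(\varepsilon^7)$ there.

Let $B_\varrho\subset\mathbb R^3$ be the open ball of radius $\varrho$ about the origin, and let $\mathbb S$ be the unit circle in $\{x_3=0\}$. Put
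$$O=B_3\times(-1,1),\qquad L=\bar B_2\times[0,\tfrac13],\qquad\mathbb S_*=\mathbb S\times\{\tfrac13\}.$$

**Proposition 4.5.** *There are a non-negative $\alpha_*\in C^\infty(O)$ and a $1$-form $w_*$ of class $C^1$ on $O$ such that:*

*(i) $|dw_*|\le c\,\alpha_*$ and $\oint_{\mathbb S_*}w_*\ne0$;*

*(ii) every smooth $1$-form $\varphi$ defined near $L$, with $|d\varphi|\le C\alpha_*$ for some $C$, satisfies $\oint_{\mathbb S_*}\varphi=0$.*

*Proof.* We use coordinates $(x,t)\in\mathbb R^3\times\mathbb R$ and write $z=x_1+ix_2$ and $r=|z|$. Fix a smooth $\zeta:\mathbb R\to[0,1]$ with $\zeta=0$ on $(-\infty,\frac14]$ and $\zeta=1$ on $[\frac12,\infty)$. For a smooth complex function $G$, the form
$$A(G):=\zeta(|G|^2)\,d\arg G$$
is smooth, and $dA(G)$ is supported in $\{|G|^2\le\frac12\}$. Put $A_0=A(z)$ and $\beta_0=(1-r^2)^2+x_3^2$.

*Step 1: A neck.* Let $b:[-1,1]\to[0,1]$ be smooth, with $b=0$ for $|t|\le\frac13$ and $b=1$ for $|t|\ge\frac23$. For $0<\varepsilon\le1$, set
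$$R(t)^2=(1-b)(\varepsilon^2+t^2)+b,\qquad A^\varepsilon=A(z/R),\qquad\beta^\varepsilon=(R^2-r^2)^2+b\,x_3^2 .$$
Near $t=\pm1$ we have $A^\varepsilon=A_0$ and $\beta^\varepsilon=\beta_0$. The function $\beta^\varepsilon$ vanishes on the annulus $\{r=R(t),\,x_3=0\}$. Each of its derivatives is bounded on $B_3\times[-1,1]$, uniformly in $\varepsilon$.

We have $R\ge\varepsilon$ and $|R'|\le c$. Moreover, $r\ge R/2$ on $\operatorname{supp}A^\varepsilon$, and $\beta^\varepsilon\ge R^4/4$ on $\operatorname{supp}dA^\varepsilon$. Therefore
$$|A^\varepsilon|+|\nabla A^\varepsilon|\le c\,\varepsilon^{-2},\qquad|dA^\varepsilon|\le c\,\varepsilon^{-6}\beta^\varepsilon.\tag{4.5}$$

*Step 2: A doubling piece.* Let $\lambda:[0,1]\to[0,1]$ be smooth, with $\lambda=0$ on $[0,\frac13]$ and $\lambda=1$ on $[\frac23,1]$. For $\xi\in\mathbb C$ with $|\xi|=1$, define
$$\Xi(\xi,t)=\big((1-\lambda)\xi+\lambda\xi^2,\ \lambda(1-\lambda)\operatorname{Im}\xi,\ t\big)\in\mathbb C\times\mathbb R\times[0,1],$$
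and let $S$ be the image of $\Xi$. The curve $\Xi(\cdot,t)$ traverses $\mathbb S$ once for $t=0$ and twice for $t=1$.

Suppose that $\Xi(\xi,t)=\Xi(\xi',t)$ with $\xi\ne\xi'$. The first coordinate gives $1-\lambda+\lambda(\xi+\xi')=0$, so $\lambda\neq0$. If $0<\lambda<1$, the second coordinate forces $\xi+\xi'$ to be purely imaginary, which is impossible. Thus $\lambda=1$ and $\xi'=-\xi$.

It follows that $g(\Xi(\xi,t)):=\xi^2$ defines a continuous function on $S$. It equals $z^2$ for $t\le\frac13$ and $z$ for $t\ge\frac23$. Choose a polynomial $G_1$ with $|G_1-g|\le\frac1{10}$ on $S$. Choose also a smooth $G_0(z)$ with $|G_0|\le r$ and $G_0=z^2/r$ for $r\ge\frac12$, so that $A(G_0)=2A_0$.

Glue $G_0$, $G_1$ and $z$ by a partition of unity in $t$ subordinate to $[0,\frac13)$, $(0,1)$ and $(\frac23,1]$. The resulting function $G$ satisfies $|G-g|\le\frac1{10}$ on $S$. Hence $\hat A:=\frac12A(G)$ is closed near $S$. It equals $A_0$ near $t=0$ and $A_0/2$ near $t=1$.

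In the same way, glue $\beta_0$ at both ends to a smooth non-negative function with zero set $S$. The result $\hat\beta$ has zero set $S$. By compactness, $|d\hat A|\le c\hat\beta$ on $\bar B_3\times[0,1]$.

*Step 3: Assembly.* For $n\ge1$, let $\varepsilon_n=2^{-2n/13}$. Define a pair $(\tilde A,\beta)$ on $B_3\times(1,\infty)$ as

- $(A_0/2,\ \beta_0)$ for $t\le3$;
- the translate of $(2^{-n}A^{\varepsilon_n},\ \beta^{\varepsilon_n})$ on $3n\le t\le3n+2$;
- the translate of $(2^{-n}\hat A,\ \hat\beta)$ on $3n+2\le t\le3n+3$.

The pieces join smoothly. Since $2^{-n}\varepsilon_n^{-6}=2^{-n/13}$, we obtain $|d\tilde A|\le c\,2^{-t/39}\beta$. By (4.5), $\tilde A$ and $\nabla\tilde A$ decay exponentially as $t\to\infty$. So does every derivative of $\tilde\alpha:=t^2\,2^{-t/39}\beta$.

Let $J(x,t)=(x,1/t)$. On $B_3\times(0,1)$ set $w_*=(J^{-1})^*\tilde A$ and $\alpha_*=\tilde\alpha\circ J^{-1}$, and extend both by zero to $O$. The change of variables introduces only powers of $t$. Hence $w_*\in C^1$ and $\alpha_*\in C^\infty$. The factor $t^2$ in $\tilde\alpha$ accounts for $dt=-t^2dx_4$, so $|dw_*|\le c\alpha_*$. The period of $w_*$ over $\mathbb S_*$ is $\pi$. This proves (i).

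*Step 4: An algebraic fact.* For $y\in\mathbb R^4$, let
$$q(y)=1+y_4^2-y_1^2-y_2^2,\qquad H=\{q=0\}\cap\{|y|_2<2\}.$$
We claim that $\sup_H(|P|+|\nabla P|)$ is a norm on the space of closed $2$-forms $P$ whose coefficients are polynomials of degree at most four.

A polynomial vanishing on $H$ is divisible by $q$. Indeed, its remainder upon division by $q$ is affine in $y_1$ and has two distinct roots for all small $(y_2,y_3,y_4)$. Now suppose that $P$ and $\nabla P$ vanish on $H$. Since $\nabla q\ne0$ on $H$, we can divide twice, and so $P=q^2\omega_0$ with a constant $2$-form $\omega_0$.

Closedness gives $dq\wedge\omega_0=0$ identically. Thus $dy_i\wedge\omega_0=0$ for $i=1,2,4$. A $2$-form with this property is zero, which proves the claim.

*Step 5: Periods of smooth forms.* Let $\varphi$ be as in (ii). Put
$$\omega=J^*d\varphi,\qquad p_n=\oint_{\mathbb S\times\{3n\}}J^*\varphi .$$
Each derivative of $\omega$ is bounded on $\bar B_2\times[3,\infty)$, and $\omega=0$ on $\{\beta=0\}$. Stokes' theorem on the annuli of Step 1 and on the parametrized surfaces of Step 2 gives $p_n=2p_{n+1}$. It also identifies $p_n$ with the period around the waist of the $n$th neck. Hence
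$$p_1=2^{n-1}\int_{D_n}\omega,\qquad D_n=\{r\le\varepsilon_n,\ x_3=0,\ t=3n+1\}.\tag{4.6}$$

For large $n$ and $|y|_2\le2$, let $\omega_n(y)$ be the form whose coefficients are those of $\omega$ at $(0,3n+1)+\varepsilon_ny$. Its Taylor polynomial $P_n$ of degree four at $y=0$ is closed, and
$$\|\omega_n-P_n\|_{C^1(\{|y|_2\le2\})}\le c\,\varepsilon_n^5 .$$
In these coordinates $\beta=\varepsilon_n^4q^2$. The constraint therefore forces $\omega_n$ and $\nabla\omega_n$ to vanish on $H$. By Step 4 and the equivalence of norms in finite dimensions, $|P_n|\le c\varepsilon_n^5$ on $\{|y|_2\le2\}$. The same bound follows for $\omega_n$. By (4.6),
$$|p_1|\le c\,2^n\varepsilon_n^7=c\,2^{-n/13}\to0 .$$
Since $p_1=\oint_{\mathbb S_*}\varphi$, this proves (ii). ∎

*Proof of theorem 2.1(iii).* Let $M$ be the sphere $S^{k-2}$, or a point if $k=2$, and let $\nu$ be a volume form on $M$ of total mass one. Let $B'$ be the unit ball of $\mathbb R^{N-k-2}$, which is a point if $k=N-2$. Choose $\kappa\in C_c^\infty(B')$ with integral one.

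The product $O\times M\times B'$ is diffeomorphic to an open subset of $\Omega$, since $(-1,1)\times S^{k-2}$ is a spherical shell. We identify it with that subset. Let $L'\subset O$ be a compact neighbourhood of $L$. Apply (4.1) to $w_*\wedge\nu$, $\alpha_*$ and the compact set $L'\times M\times\operatorname{supp}\kappa$. This yields $\alpha\in C_c^\infty(\Omega)$ and $w\in K_k(\alpha)$.

For a $(k-1)$-form $\varphi$, define a $1$-form on $L'$ by integration along $M$:
$$\Pi\varphi=\int_{B'}\kappa(y)\Big(\int_M\varphi|_{O\times M\times\{y\}}\Big)dy .$$
The map $\Pi$ is $L^2$-continuous and commutes with $d$, and $\Pi w=w_*$.

Suppose that $\varphi_n\in K_k(\alpha)\cap Y_k$ converge to $w$. Then $\Pi\varphi_n\to w_*$ in $L^2(L')$, and $|d\Pi\varphi_n|\le c\alpha_*$ uniformly in $n$. By proposition 4.5(ii), $\Pi\varphi_n$ has zero period over $\mathbb S_*$. By Stokes' theorem, its period over a small translate $\mathbb S_*+e$ is at most $c|e|_2$ in modulus.

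The mean of these periods over $|e|_2<\delta$ is an $L^2$-continuous functional. Its value at $w_*$ is therefore at most $c\delta$ in modulus. Letting $\delta\to0$ contradicts proposition 4.5(i). ∎

## 5. Application to finite elements

Let $\Omega$ also be polyhedral, and let $(\mathcal T_h)$ be a shape-regular sequence of conforming simplicial meshes with $h\to0$. Let $V_h\subset X_k$ be the space of lowest-order Whitney forms [19]. These are the continuous piecewise affine, Nédélec and Raviart–Thomas elements for the gradient, curl and divergence, respectively. With $x_T$ the barycentre of $T$, consider
$$K_h:=\{w\in V_h:|dw|\le\alpha(x_T)\text{ on }T\text{ for all }T\in\mathcal T_h\}.$$
For $k=1$ and $k=N$, these are the sets of [1, Theorems 5.9 and 5.10], where $\alpha$ is assumed positive.

**Theorem 5.1.** *(i) If $\alpha$ satisfies (S), then $K_h$ Mosco converges to $K_k(\alpha)$. For $k\in\{1,N-1,N\}$, this holds in particular under (H$_{\sigma_k}$).*

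*(ii) Let $k=1$ and $0\le s<N-1$. For every mesh sequence as above, there are an obstacle $\alpha\in C^s(\bar\Omega)$ and $f\in C_c^\infty(\Omega)$ such that the minimizers of the functional in (4.3) over $K_h$ do not converge to $u_f$, even weakly.*

*Proof.* (i) Elements of $K_h$ satisfy $|dw|\le\alpha+o(1)$ uniformly, so their weak limits are feasible.

Let $\varphi\in K_k^c(\alpha)$ and $0<\tau<1$. The canonical interpolants $I_h\varphi$ converge to $\varphi$ in $X_k$. They satisfy $dI_h\varphi=I_hd\varphi$ and $\|dI_h\varphi-d\varphi\|_\infty\le ch$ [19]. Thus $dI_h\varphi=0$ on the elements that miss $\operatorname{supp}d\varphi$. On the remaining elements, $\alpha$ is bounded away from zero for small $h$. Hence $\tau I_h\varphi\in K_h$ for small $h$, and proposition 2.2 gives the assertion.

(ii) Take $\theta$, $\Gamma$ and $u$ as in proposition 4.2, and write $\delta(x)=\operatorname{dist}(x,\Gamma)$. Let $E_h$ be the set of barycentres, not lying on $\Gamma$, of the elements of $\mathcal T_h$ that meet $\Gamma$. Choose a subsequence $(h_n)$ such that
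$$2h_j\le\delta(x)\quad\text{whenever }x\in E_{h_n}\text{ and }j>n.$$
Then $E=\Gamma\cup\bigcup_nE_{h_n}$ is a compact subset of $\Omega$. We claim that
$$\delta(x)+\delta(y)\le c\,|x-y|_2\quad\text{for distinct }x,y\in E.\tag{5.1}$$
This is clear if one point lies on $\Gamma$. For two barycentres of one mesh, it follows from $\delta(x_T)\le\operatorname{diam}T\le c\operatorname{dist}(x_T,\partial T)$. If $y$ belongs to a later mesh than $x$, then $\delta(y)\le\delta(x)/2$, so $|x-y|_2\ge\delta(x)/2$.

Extend $u$ to $E$ by its value at a nearest point of $\Gamma$. By (5.1), the extension satisfies (4.2). Lemma 4.1 gives an obstacle $\alpha\in C^s(\bar\Omega)$ vanishing on $E$, and some $w\in K_1(\alpha)\setminus K_\Gamma$.

A function in $K_{h_n}$ is constant on every element that meets $\Gamma$. It is therefore constant on the connected set $\Gamma$. These functions are uniformly Lipschitz, so their weak limits are also constant on $\Gamma$. Choose $f$ as in remark 4.3. ∎

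## 6. Further applications

### (a) Quasi-variational inequalities

Let $\mathcal A:X_k\to X_k^*$ be Lipschitz continuous and strongly monotone, and let $f\in X_k^*$. Let $\mathcal G$ assign an obstacle to each $v\in X_k$. We assume that $\mathcal G$ is completely continuous, that is, $v_n\rightharpoonup v$ implies $\mathcal G(v_n)\to\mathcal G(v)$ uniformly. The problem is to find
$$u\in K_k(\mathcal G(u))\quad\text{with}\quad\langle\mathcal Au-f,v-u\rangle\ge0\quad\text{for all }v\in K_k(\mathcal G(u)).\tag{6.1}$$

**Theorem 6.1.** *(i) Let $k\in\{1,N-1,N\}$. If every obstacle $\mathcal G(v)$ satisfies (H$_{\sigma_k}$), then (6.1) has a solution.*

*(ii) Let $k=1$, $\mathcal A=-\Delta$ and $0\le s<N-1$. There are $f\in C_c^\infty(\Omega)$ and a completely continuous $\mathcal G$ with values in $C^s(\bar\Omega)$ for which (6.1) has no solution.*

*Proof.* (i) We follow the fixed point argument of [4,5]. Let $T(v)$ solve the variational inequality on $K_k(\mathcal G(v))$. Testing with zero shows that $T$ has bounded range. By (S) and Mosco's stability theorem [10], $T$ maps weakly convergent sequences to strongly convergent ones, with the correct limit. Schauder's theorem on a large ball gives a fixed point.

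(ii) Take $\alpha$, $f$ and $u_f\notin K_\Gamma$ from proposition 4.2 and remark 4.3. Choose $\ell\in X_1^*$ with $\ell\le1$ on $K_\Gamma$ and $\ell(u_f)>1$. Let $\varrho$ be the regularized distance to $\Gamma$, and let $\zeta$ be as in §4b. Set
$$\alpha_0=\alpha,\qquad\alpha_\tau=\alpha\,\zeta(\varrho/\tau)\quad(\tau>0),\qquad\mathcal G(v)=\alpha_{(\ell(v)-1)^+}.$$
All $\alpha_\tau$ belong to $C^s(\bar\Omega)$. They depend continuously on $\tau\ge0$ in the uniform norm, because $\alpha|_\Gamma=0$. Hence $\mathcal G$ is completely continuous.

Suppose that $u$ solves (6.1). If $\ell(u)\le1$, then $\mathcal G(u)=\alpha$, so $u=u_f$ and $\ell(u)>1$. If $\ell(u)>1$, then $\mathcal G(u)$ vanishes near $\Gamma$, so $u\in K_\Gamma$ and $\ell(u)\le1$. Both cases are impossible. ∎

Part (i) requires no uniform Sobolev bound on the obstacles. For curl constraints in $\mathbb R^3$, it covers critical currents $\mathcal G(v)=g(\Theta(v))$ with any non-negative Lipschitz function $g$. It suffices that the temperature map $\Theta$ is completely continuous into $C(\bar\Omega)$ and takes values in $W^{1,1}(\Omega)$. In particular, $g$ may vanish above a critical temperature.

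### (b) Weighted total variation

Let $N=2$. For $f\in L^2(\Omega)$, define
$$\mathrm{TV}^W_\alpha(f)=\sup\Big\{\int_\Omega f\operatorname{div}p\,dx:p\in\mathcal P(\alpha)\Big\},$$
and let $\mathrm{TV}^C_\alpha(f)$ be the supremum over the $C_c^1$-fields in $\mathcal P(\alpha)$. The equality of these functionals underlies the predual formulation in [1, §6b]. For continuous weights it is known on $BV(\Omega)$ [20]. If the weight vanishes, however, functions of finite weighted variation need not belong to $BV(\Omega)$.

**Corollary 6.2.** *Under (H$_1$), the two functionals agree on $L^2(\Omega)$. For each $s<1$, there are an obstacle $\alpha\in C^s(\bar\Omega)$ and a characteristic function $f$ with $\mathrm{TV}^C_\alpha(f)=0<\mathrm{TV}^W_\alpha(f)$.*

*Proof.* The first assertion follows from theorem 3.4(i). For the second, use the notation of proposition 4.4. Take $f=\mathbf 1_{D\cap\Omega}$ and $\alpha=c\chi\beta$, where $\chi\in C_c^\infty(W)$, $\chi\ge|\psi|$ and $c$ is large. Feasible $C_c^1$-fields vanish on $\partial D$, so $\mathrm{TV}^C_\alpha(f)=0$. The fields $\pm\psi\nabla^\perp u$ belong to $\mathcal P(\alpha)$, and (4.4) gives $\mathrm{TV}^W_\alpha(f)>0$. ∎

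## 7. Conclusion

For gradient, curl and divergence constraints, the positivity of a continuous obstacle can be replaced by a finite amount of Sobolev regularity, and the orders found here cannot be lowered. For these constraints, density is equivalent to stability under uniform perturbations. In the gradient case, the order $N-1$ is also the threshold for the finite-element scheme of §5 and for the solvability of (6.1). In the intermediate degrees, no order of differentiability guarantees density.

We have not determined whether real analytic obstacles suffice in those degrees. The threshold for the symmetric gradient is also left open.

## Appendix A. Proof of lemma 2.3

Let $Z$ be the $L^2$-closure of the closed test $k$-forms on $\Omega$. By the compactness theorem for differential forms on Lipschitz domains [21], $dX_k$ is a closed subspace of $Z$ of finite codimension. Let $\pi$ be the orthogonal projection of $Z$ onto the orthogonal complement of $dX_k$.

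A closed test form $\omega$ with $\pi\omega=0$ belongs to $dY_k$. To see this, write $\omega=dv$ with $v\in X_k$, so that $M_t\omega=dM_tv\in dY_k$. The operator $M_t$ is an average of pullbacks by maps that move points by at most $ct$. By the homotopy formula, $\omega-M_t\omega\in dY_k$ for small $t$.

Now let $w\in K_k(\alpha)$, and let $\omega_n\in\mathcal Z_k(\alpha)$ converge to $dw$. Then $\pi\omega_n\to0$. The set $\pi\mathcal Z_k(\alpha)$ is convex and symmetric, so it is a neighbourhood of zero in its finite-dimensional span. Hence $\pi\omega_n=\tau_n\pi\omega_n'$ with $\omega_n'\in\mathcal Z_k(\alpha)$ and $0\le\tau_n\to0$. The forms
$$\frac{\omega_n-\tau_n\omega_n'}{1+\tau_n}\in\mathcal Z_k(\alpha)$$
converge to $dw$ and are annihilated by $\pi$. They therefore equal $d\varphi_n$ with $\varphi_n\in K_k^c(\alpha)$.

Since $d$ has closed range, the distance in $X_k$ from $w-\varphi_n$ to $\ker d$ tends to zero. The operators $M_t$ show that closed test forms are dense in $\ker d$. Adding suitable closed test forms to $\varphi_n$ gives elements of $K_k^c(\alpha)$ that converge to $w$. ∎
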